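# Nearest Neighbor Preserving Embeddings Outside Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Indyk and Naor proved that a random linear map into bounded dimension preserves nearest neighbors in any doubling subset of Hilbert space. We ask how large the intrinsic dimension of the data may be in other normed spaces, and we answer this for every Banach space. Sets of dimension $s$ admit such embeddings if and only if the space is isomorphic to a Hilbert space or to a subspace of $L_p$ with $s<p<2$. In particular, the two-dimensional case of their theorem characterizes Hilbert space. For $\ell_p^d$ with $1\le p<2$ we also find the optimal target dimension. It is bounded for $s<p$, asymptotic to $\log^*d$ for $s=p$, and asymptotic to $\log\log d/\log\frac{s}{s-p}$ for $s>p$.

## 1 Introduction

In nearest neighbor search one stores a finite subset $X$ of a normed space $Y$, and for each query $q\in Y$ one looks for a point of $X$ that is almost closest to $q$. A common first step is to multiply the data and the query by a random matrix with few rows. Indyk and Naor [8] isolated the property that this step should have. We state their definition for linear maps.

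**Definition 1.1.** *Let $T$ be a random linear map from $Y$ to a $k$-dimensional normed space. We call $T$ a $(k,D,P)$-embedding for $X\subseteq Y$ if for every $q\in Y$ and $c\ge1$, with probability at least $P$, all $x\in X$ satisfy*
$$\|Tx-Tq\|\le c\cdot d(Tq,TX)\ \Longrightarrow\ \|x-q\|\le Dc\cdot d(q,X).$$

The target norm and the law of $T$ may depend on $X$, and $T$ need not be continuous. Some restriction such as linearity is necessary, since otherwise one could map $q$ to the index of its nearest neighbor.

The main theorem of [8] says that if $Y$ is Euclidean, then $k$ can be bounded in terms of the doubling constant of $X$. The same paper points out that $\ell_1$ also has nearest neighbor preserving embeddings, given by Cauchy matrices [7], with $k$ depending on $|X|$. These two examples suggest a question. *In a given normed space, up to which intrinsic dimension can $k$ be kept bounded?*

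We measure dimension as Assouad did. A metric space is *$(s,K)$-homogeneous* if, for all $0<r\le R$, its $r$-separated subsets of diameter at most $R$ have at most $K(R/r)^s$ points. Informally, we call such sets $s$-dimensional. We prove the following.

1. **General spaces** (Theorem 5.1). The $s$-dimensional subsets of a Banach space $Y$ have $(k,D,P)$-embeddings, for some fixed $k$, $D$ and $P>0$, if and only if $Y$ is isomorphic to a Hilbert space or to a subspace of $L_p$ for some $p\in(s,2)$.

   Thus the critical dimension of $L_p$ is $p$ for $1\le p<2$, infinite for $p=2$, and zero for $p>2$. Moreover, there is a universal $\lambda_0$ such that only isomorphs of Hilbert space admit these embeddings for all sets with doubling constant $\lambda_0$.

2. **The spaces $\ell_p^d$, $1\le p<2$** (Theorems 3.1 and 4.1). For $s\ge p$ put
$$\kappa(d)=\begin{cases}\log^*d& s=p,\\[2pt] \log\log d\,\big/\log\frac{s}{s-p}& s>p.\end{cases}\tag{1}$$
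   A matrix with at most $(1+\varepsilon)\kappa(d)$ rows and independent $p$-stable entries works for every $s$-dimensional set. The distortion is $O(1)$ for $p>1$ and $O(\log\kappa(d))$ for $p=1$. On the other hand, $(1-\varepsilon)\kappa(d)$ rows do not suffice, even if the distortion is $2^{\kappa(d)}$ and both the map and the target norm are adapted to the data.

The first result should be compared with the work of Johnson and Naor [9]. They showed that the linear Johnson–Lindenstrauss lemma forces a space to be very close to Hilbert space, and yet holds in a space that is not isomorphic to one. For the theorem of [8] there is no such exception. The range $s<1$ of our result is close to the theorem of Andoni, Krauthgamer and Razenshteyn [1] that sketchable norms embed into $L_p$ for $p<1$.

The closest precursor of the second result is due to Emiris, Margonis and Psarros [6]. They treat doubling subsets of $\ell_1^d$ at one prescribed distance scale, by rounding the data nonlinearly and then applying a Cauchy matrix. Their data-oblivious embedding has dimension polylogarithmic in $d$, with the better distortion $1+\varepsilon$. They remark that heavy tails seem to prevent an analysis without rounding. We determine how many dimensions these tails cost, and show that no linear map avoids the cost. Other nonlinear embeddings of $\ell_p$ appear in [3], and projections of homogeneous subsets of Euclidean space are studied in [2].

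The lower bounds of [4, 5, 11] concern bi-Lipschitz embeddings and do not apply to Definition 1.1. Indeed, bi-Lipschitz dimension reduction for doubling sets fails already in Hilbert space. For linear maps this is [8, Remark 4.1], and a recent preprint [15] treats arbitrary maps.

The mechanism behind (1) is as follows. A $p$-stable functional changes by a constant along an increment of length $r$ with probability about $r^p$. An $s$-dimensional set has room for $r^{-s}$ such increments. So for $s\ge p$, a tiny cluster around a far point can cancel one coordinate of its image. Cancelling $k$ coordinates takes $k$ nested clusters, and $\kappa(d)$ is the number of nestings that fit in $\ell_p^d$. Most of the work lies in making this succeed against arbitrary linear maps.

**Algorithmic implications.** For $1<p<2$ and bounded doubling constant, constant-factor nearest neighbor search in $\ell_p^d$ reduces to the same problem in $\ell_1^k$ with $k=O(\log\log d)$. An overhead of $2^{O(k)}$ in the data structure is then only polylogarithmic in $d$. The reduction is a single matrix, chosen without knowledge of the data, its size or its aspect ratio.

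## 2 Basic concepts

Spaces are real, logarithms are to base 2, and $|\cdot|$ is the Euclidean norm. By $L_p$ we mean $L_p(\mu)$ for some measure $\mu$.

**Homogeneous sets.** A space with doubling constant $\lambda$ is $(\log\lambda,\lambda^3)$-homogeneous, and an $(s,K)$-homogeneous space has doubling constant at most $4^sK$.

Call a sequence *lacunary* if $\|x_{i+1}\|\ge2\|x_i\|$ for all $i$. If $t\ge2$ of its terms are $r$-separated, their diameter is at least $2^{t-4}r$. Hence lacunary sequences are $(s,C_s)$-homogeneous for every $s>0$.

The next lemma lets us nest many homogeneous sets without accumulating constants.

**Lemma 2.1.** *Let $K\ge1$ and $c=K^{-1/s}/8$. Let $X$ be the set of sums $w_0+\dots+w_t$, where $w_j$ ranges over a nonempty finite set that may depend on $w_0,\dots,w_{j-1}$. Suppose that this set is always $(s,K)$-homogeneous and $\delta_j$-separated, and that for $j\ge1$ it lies in the ball of radius $r_j$ about $0$, where $\delta_j\le r_j\le c\delta_{j-1}$. Then $X$ is $(s,4^sK)$-homogeneous.*

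*Proof.* We have $\sum_{i>j}r_i\le\delta_j/7$. So if two sums first differ at index $j$, their distance is within a factor 2 of $\|w_j-w_j'\|$.

Let $S\subseteq X$ be $r$-separated, with diameter at most $R$ and at least two points. Let $a$ and $b$ be the least and the largest index at which two members of $S$ first differ. If $a=b$ then $|S|\le K(4R/r)^s$. Otherwise we count the choices of $w_a,\dots,w_b$ in turn, and get
$$|S|\le K\Big(\frac{2R}{\delta_a}\Big)^s\prod_{a<j<b}K\Big(\frac{2r_j}{\delta_j}\Big)^s\cdot K\Big(\frac{4r_b}{r}\Big)^s=K\Big(\frac{4R}r\Big)^s\prod_{j=a+1}^bK\Big(\frac{2r_j}{\delta_{j-1}}\Big)^s .$$
Every factor of the last product is at most 1. $\square$

**Tests.** Fix $k$ and $D\ge1$. A *test* is a pair $(y,F)$, where $\|y\|\le1$ and $F$ is a finite set of vectors of norm greater than $D$. A linear map $T:Y\to\ell_2^k$ *passes* the test if $|Tx|>|Ty|/\sqrt k$ for all $x\in F$.

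One homogeneous set can hold any number of tests, so adapting $T$ to the data is of no help. The lacunary arrangement used for this is borrowed from [8, Remark 4.1].

**Lemma 2.2.** *Let $(y_a,F_a)$ be finitely many tests such that each $\{y_a\}\cup F_a$ is $(s,K)$-homogeneous. There is a finite $(s,K')$-homogeneous $X\subseteq Y$, with $K'=K'(s,K)$, that has the following property. If $X$ has a $(k,D,P)$-embedding, then some random linear $T:Y\to\ell_2^k$ passes each of the tests with probability at least $P$.*

*Proof.* Let $q_a=2^aq$ with $\|q\|$ very large, and let $X$ be the union of the sets $q_a+(\{y_a\}\cup F_a)$. Lemma 2.1 gives homogeneity. The point $q_a+y_a$ is within distance 1 of $q_a$, and all other points of $X$ are farther than $D$. By Definition 1.1 with $c=1$, with probability at least $P$ we have $\|Tx\|>\|Ty_a\|$ for all $x\in F_a$. By John's theorem the target has a Euclidean norm with $|z|\le\|z\|\le\sqrt k|z|$. $\square$

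We will use Lemma 2.2 only with $K$ depending on $s$ alone. We write $K_s$ for a constant that bounds all the resulting values of $K'$, chosen so that $K_s\ge K_2$ for $s\ge2$.

**Stable variables and type.** See [10] for the facts in this paragraph. For $0<p\le2$, a standard $p$-stable variable $\theta$ is defined by $\mathbb Ee^{it\theta}=e^{-|t|^p}$. It has a bounded density and satisfies $\Pr[|\theta|>t]=O(t^{-p})$. For independent copies, $\sum a_i\theta_i$ is distributed as $\|a\|_p\theta$.

Suppose that $\varphi(ty)=|t|^p\varphi(y)$, that $0\le\varphi(y)\le C\|y\|^p$, and that $e^{-\varphi}$ is positive definite on $Y$. The theorems of Bochner and Kolmogorov, applied on a Hamel basis, give a random linear functional $g$ with
$$g(y)\ \text{distributed as}\ \varphi(y)^{1/p}\theta\qquad(y\in Y).\tag{2}$$
This applies to $\varphi(y)=\|Uy\|^p$ for any bounded linear $U:Y\to L_p$.

The space $Y$ has *type $p$* if $\mathbb E\|\sum\varepsilon_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for all finite sequences in $Y$, where the $\varepsilon_i$ are independent random signs. Every space has type 1. The Maurey–Pisier theorem [13] gives the following dichotomy for infinite-dimensional $Y$ and $1\le s<2$. Either $Y$ has type $p$ for some $p>s$, or for every $m$ it contains $y_1,\dots,y_m$ with
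$$\tfrac12\|a\|_s\le\Big\|\sum a_iy_i\Big\|\le\|a\|_s\qquad(a\in\mathbb R^m).\tag{3}$$

## 3 The case of stable matrices

Let $g$ be a random linear functional on $Y$ such that, for some $p>0$ and $B\ge1$,
$$\Pr[|g(x)|>t\|x\|]\le Bt^{-p},\qquad \Pr[|g(x)|\le t\|x\|]\le Bt\qquad(x\ne0,\ t>0).\tag{4}$$
Let $T=(g_1,\dots,g_k):Y\to\ell_1^k$, where the *rows* $g_i$ are independent copies of $g$.

**Theorem 3.1.** *Fix $s>0$, $K\ge1$ and $P<1$. In each of the following cases, $T$ is a $(k,D,P)$-embedding for every finite $(s,K)$-homogeneous $X\subseteq Y$.*

1. *$s<p$, with suitable $k=k(s,p)$ and $D=D(s,p,B,K,P)$.*
2. *$Y=\ell_p^d$ with $1\le p<2$ and $s\ge p$, and $g(x)=\sum\theta_ix_i$ with independent standard $p$-stable $\theta_i$. Here $\varepsilon>0$ is arbitrary, $d$ is large enough, and $k$ is a suitable integer with $k\le(1+\varepsilon)\kappa(d)$. The distortion is $O(1)$ if $p>1$ and $O(\log k)$ if $p=1$, with constants independent of $d$.*

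As in [8], we chain within annuli. We cannot expect all increments to be small, so we bound the number of rows in which a single chain has a large increment.

Fix $0<\eta\le\min\{1,p/4\}$, with $\eta\le p-s$ in the first case, and set $\tau=2(p+2)/\eta$. Let $R\ge R_0$, where $R_0$ is a large constant independent of $k$ and $d$. Put
$$X_R=\{x\in X:R<\|x\|\le2R\},\qquad j_0=\lceil\tau\log(kR)\rceil .$$
Choose $N_0\subseteq N_1\subseteq\cdots$, where $N_j$ is a maximal $2^{-j}R$-separated subset of $X_R$. Then $|N_j|\le C_12^{sj}$ with $C_1=4^sK$. Give each point of $N_j$ a closest point of $N_{j-1}$ as its parent. Every $x\in X_R$ then has a chain of ancestors $x_j\in N_j$, with $\|x_j-x_{j-1}\|\le2^{1-j}R$ and $x_j=x$ for large $j$.

Say that row $i$ *jumps* on $x$ at depth $j>j_0$ if $|g_i(x_j-x_{j-1})|>j^{-2}$. A row that never jumps on $x$ satisfies $|g_i(x)-g_i(x_{j_0})|\le1$.

In the second case let $\mathcal E$ be the event that all entries of $T$ have absolute value at most $d^3$. For $k\le d$ it has probability at least $1-B/d$. In the first case let $\mathcal E$ be the sure event.

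**Lemma 3.2.** *On $\mathcal E$, outside an event of probability at most $1/R$, at most $m_*$ rows jump on any given point of $X_R$, simultaneously for all points. Here $m_*$ is an integer independent of $k$ and $R$, and*
$$m_*=\begin{cases}0&s<p,\\ \log^*d+O(1)&s=p,\\ \log\log d\big/\log\frac{s}{s-p+\eta}+O(1)&s>p.\end{cases}$$

*Proof.* A given row jumps on a given point at depth $j$ with probability at most $b_j=B(2^{1-j}Rj^2)^p$. Put
$$w_j=C_1Rkj^2b_j=C_2kR^{p+1}j^{2p+2}2^{-pj}.$$
If $R_0$ is large then $C_2kR^{p+1}\le(kR)^{p+2}\le2^{\eta j_0/2}$, and for $j>j_0$,
$$w_j\le2^{\eta j_0/2}j^{2p+2}2^{-pj}\le2^{-(p-\eta)j}.\tag{5}$$

Say that a sequence $j_0<j_1\le\dots\le j_m$ *occurs* if $m$ distinct rows jump on a common $x$ at depths $j_1,\dots,j_m$. The rows are independent, and $x_{j_m}$ determines its ancestors. So the sequence occurs with probability at most
$$C_12^{sj_m}\prod_{l=1}^mkb_{j_l}\le\frac1R\,2^{sj_m}\prod_{l=1}^m\frac{w_{j_l}}{j_l^2}.$$
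Since $\sum_{j>j_0}j^{-2}\le\frac12$, the sum of $\prod_l j_l^{-2}$ over all nonempty sequences is at most 1. Hence, outside an event of probability $1/R$, every occurring sequence satisfies
$$2^{sj_l}\,w_{j_1}\cdots w_{j_l}>1\qquad(1\le l\le m).\tag{6}$$
Here we used that initial segments of an occurring sequence also occur.

If $s<p$, then (6) with $l=1$ contradicts (5), so there are no jumps.

Let $s\ge p$. On $\mathcal E$ each row has norm at most $d^4$. For $j>j_0$ we have $R\le2^{j/4}$ and $2j^2\le2^{j/4}$, so a jump at depth $j$ forces $j\le8\log d$.

If $s>p$, write $S_l=j_1+\dots+j_l$. By (5) and (6), $(p-\eta)S_l<sj_l=s(S_l-S_{l-1})$. Therefore
$$\Big(\frac{s}{s-p+\eta}\Big)^{m-1}\le S_m<\frac{8s\log d}{p-\eta}.$$

If $s=p$, then for $l\ge2$,
$$1<2^{pj_l}w_{j_l}w_{j_{l-1}}\le j_l^{2p+2}\,2^{-pj_{l-1}/2}.$$
So $j_l\ge2^{j_{l-1}/8}$. Since we may assume $j_0\ge64$, this gives $j_l/16\ge2^{j_{l-1}/16}$, and hence $m\le\log^*d+O(1)$. $\square$

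*Proof of Theorem 3.1.* Let $h=\lceil\eta m_*\rceil+\lceil2\tau s\rceil+2$ and $k=m_*+2h$. Then $k\le(2+1/\eta)h$, and $k$ is as claimed if $\eta$ is small enough.

By (4), the probability that some $v\in N_{j_0}$ has $|g_i(v)|\le2$ for at least $h$ rows is at most
$$C_12^s(kR)^{\tau s}\cdot2^k(2B/R)^h\le R^{\tau s}(C_3/R)^h\le1/R.$$
Here $C_3$ is independent of $d$ because $k=O(h)$, and we take $R_0\ge C_3^2$. Suppose that this event fails and the conclusion of Lemma 3.2 holds. Then each $x\in X_R$ has more than $k-h-m_*=h$ rows with $|g_i(x)|>1$. Summing over $R=2^aR_0$, $a\ge0$, we get
$$\Pr\big[\|Tx\|_1>h\text{ for all }x\in X\text{ with }\|x\|>R_0\big]\ge\Pr[\mathcal E]-4/R_0\ge(1+P)/2.\tag{7}$$

By (4) there is also a $\Gamma$ such that $\Pr[\|Ty\|_1\le\Gamma\|y\|]\ge(1+P)/2$ for every $y$. If $p>1$, Markov's inequality gives $\Gamma=O(k)$. If $p=1$, truncating the rows at a large multiple of $k\|y\|$ gives $\Gamma=O(k\log k)$. In the first case $\Gamma$ is a constant, since $k$ is.

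Now fix a query and $c\ge1$, and translate the query to $0$. If $0\in X$, then almost surely $Tx\ne0$ for all other $x\in X$, and we are done. Otherwise let $y$ be a nearest neighbor, and rescale so that $c\Gamma\|y\|=h$. With probability at least $P$, both $\|Ty\|_1\le\Gamma\|y\|$ and the event in (7) hold. Then any $x\in X$ with $\|Tx\|_1\le c\,d(0,TX)$ has $\|Tx\|_1\le h$. Hence $\|x\|\le R_0=(R_0\Gamma/h)\,c\|y\|$, and we may take $D=R_0\Gamma/h$. $\square$

## 4 The case of arbitrary linear maps

**Theorem 4.1.** *Fix $1\le p<2$, $s\ge p$, $\varepsilon\in(0,1)$ and $P>0$. For all large $d$ there is a finite $(s,K_s)$-homogeneous $X\subseteq\ell_p^d$ that has no $(k,D,P)$-embedding with $k\le(1-\varepsilon)\kappa(d)$ and $D\le2^{\kappa(d)}$.*

We work in a general space $Y$, because the construction is needed again in Section 5. Fix $s\ge1$, $k$, $D$, $P$ and an integer $L\ge1$. Put $n=\lceil s\rceil$ and assume $\dim Y>n$. With a sufficiently large constant $C_s$, let
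$$M=\lceil C_s8^kDL/P\rceil,\qquad A=M^{10k}.$$
The following definition contains all that we need from the geometry of $Y$.

**Definition 4.2.** *Let $1\le\Lambda\le H$. A $(\Lambda,H)$-system consists of vectors $y_1,\dots,y_m$ in the unit ball of $Y$, a probability vector $\pi\in\mathbb R^m$, and at most $L$ finitely valued random vectors $\xi^0,\xi^1,\ldots$ in $\mathbb R^m$ whose laws are invariant under sign changes of the coordinates. We require:*

*(S1) Each $z^l=\sum_i\xi_i^ly_i$ satisfies $\frac12\le\|z^l\|\le2$ with probability at least $1-M^{-4}$.*

*(S2) All nonzero values of the $|\xi_i^0|$ are at least $1/H$.*

*(S3) We have $\sum_i\pi_it_i^s\ge\Lambda^s$ for every $t\in[0,\infty)^m$ such that*
$$\mathbb E\min\Big\{1,\sum_i(\xi_i^0t_i)^2\Big\}\ge\frac1M\qquad\text{and}\qquad\Pr\Big[\sum_i(\xi_i^lt_i)^2>M^{16}\Big]\le\frac12\ \text{ for all }l.$$

**Proposition 4.3.** *Suppose that $Y$ has $(\Lambda_j,H_j)$-systems for $j=1,\dots,k$, with $\Lambda_j\ge A^6H_{j-1}$, where $H_0=1$. Then some finite $(s,K_s)$-homogeneous subset of $Y$ has no $(k,D,P)$-embedding.*

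The set will be built from pieces that we call combs. By Auerbach's lemma there are unit vectors $e_0,\dots,e_n\in Y$ with $\|\sum a_ie_i\|\ge\max|a_i|$. Let $\beta=2^{n/s}\in[2,4)$.

Given $\rho\ge1/H$, the *levels* are the integers $\ell\ge0$ whose *height* $h_\ell=\rho\beta^{-\ell}$ is at least $1/H$. The *feet* of level $\ell$ are the $2^{n\ell}=(\rho/h_\ell)^s$ vectors
$$b=\sum_{j=1}^\ell h_j\sum_{a=1}^n\omega_{ja}e_a,\qquad\omega_{ja}\in\{0,1\}.$$
A *$(\rho,H)$-comb* consists of $0$ and of one *tooth* $b+h_\ell(e_0+v/8)$ for each level $\ell$ and each foot $b$ of that level. The *tilts* $v=v(b,\ell)$ are arbitrary vectors of norm at most 1.

**Lemma 4.4.** *A $(\rho,H)$-comb lies in the ball of radius $(n+2)\rho$ about $0$, is $1/(4H)$-separated, and is $(s,C)$-homogeneous with $C$ depending only on $s$.*

*Proof.* Since $\beta\ge2$, we have $\sum_{j>\ell}h_j\le h_\ell$, which gives the first claim. For the same reason the feet of level $\ell$ are $h_\ell$-separated. The set of all feet lies in a product of $n$ self-similar subsets of the line, each with two branches and ratio $1/\beta$. So it is $(s,O_s(1))$-homogeneous.

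Two untilted teeth of heights $h\ge h'$ are at distance at least $h/2$, and the tilts change this by at most $h/4$. Hence a tooth of height $h$ is at distance at least $h/4$ from the rest of the comb, including $0$. This gives the separation.

Consider an $r$-separated subset with diameter at most $R$ and at least two points. Its teeth have height at most $4R$. Those of height at most $r/5$ have $r/2$-separated feet, of diameter at most $2R$, so there are $O_s((R/r)^s)$ of them. Those of a given height $h\in(r/5,4R]$ have $h$-separated feet, of diameter at most $2R$, so there are $O_s((R/h)^s)$ of them. It remains to sum a geometric series. $\square$

To a $(\Lambda,H)$-system with $\Lambda\ge A^6$ we attach a random $(\rho,H)$-comb $W$, with $\rho=A^5/\Lambda\le1/A$. On each level, divide the feet into as many groups of size $A^2$ as possible. Each group independently draws an index $i$ from $\pi$. Its members receive the tilts $\alpha y_i$, where $\alpha$ runs through $A^2$ equally spaced points from $-1$ to $1$. The remaining feet receive tilt $0$.

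The next lemma says that if $Tz^0$ is often outside an ellipsoid, then $TW$ nearly contains a long segment that leaves this ellipsoid.

**Lemma 4.5.** *Let $T:Y\to\ell_2^k$ be a fixed linear map with $|Te_a|\le M^7$ for all $a$ and $\Pr[|Tz^l|>M^7]\le1/M$ for all $l$. Let $S$ be a linear contraction of $\ell_2^k$ with $\Pr[|STz^0|>1]>15/M$. Then, with probability at least $1-1/M$ over $W$, there is a vector $u$ with $|Su|=1$ and $|u|\le M^8$ such that every point of the segment $[-MAu,MAu]$ is within distance 2 of $TW$.*

*Proof.* Let $V_l^2=\sum_i(\xi_i^l)^2|Ty_i|^2$. Given the $|\xi_i^l|$, the vector $Tz^l$ is a Rademacher sum with second moment $V_l^2$ and fourth moment at most $3V_l^4$. By the Paley–Zygmund inequality, $|Tz^l|^2\ge V_l^2/2$ with conditional probability at least $1/12$. Thus
$$\Pr[V_l^2>2M^{14}]\le12/M.\tag{8}$$

Put $t_i=|STy_i|$ if $|Ty_i|\le M^8\min\{|STy_i|,H\}$, and $t_i=0$ otherwise. Suppose that $V_0^2\le2M^{14}$. By (S2), indices with $|Ty_i|>M^8H$ then have $\xi_i^0=0$. Indices with $|Ty_i|>M^8|STy_i|$ contribute at most $V_0^2/M^{16}\le2/M^2$ to the conditional second moment of $|STz^0|$. By Markov's inequality,
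$$\frac{15}M<\frac{12}M+\frac2{M^2}+\mathbb E\min\Big\{1,\sum_i(\xi_i^0t_i)^2\Big\}.$$
This gives the first hypothesis of (S3). The second follows from (8), as $t_i\le|Ty_i|$. Hence $\sum_i\pi_i(\rho t_i/A^4)^s\ge A^s\ge A$.

Say that a level of height $h$ *fits* $i$ if $8MA\le ht_i<32MA$. If $\rho t_i\ge A^4$ then $1/H\le8MA/t_i\le\rho$, because $t_i\le M^8H$. So some level fits $i$, and the number of groups on that level is at least
$$\Big\lfloor A^{-2}\Big(\frac{\rho t_i}{32MA}\Big)^s\Big\rfloor\ge\Big(\frac{\rho t_i}{A^4}\Big)^s-1.$$
For all other $i$ the right-hand side is negative. So the expected number of groups whose level fits the index they draw is at least $A-1$. By independence, such a group exists with probability at least $1-e^{1-A}\ge1-1/M$.

Take such a group, with height $h$ and index $i$, and let $u=Ty_i/t_i$. Then $|Su|=1$ and $|u|\le M^8$. The teeth of the group are mapped to the points
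$$T(b+he_0)+\alpha\,(ht_i/8)\,u .$$
The first term has norm at most $(n+1)\rho M^7\le1$. Since $MA\le ht_i/8<4MA$, every point of the segment is within $4M^9A/(A^2-1)\le1$ of the second term for some $\alpha$. $\square$

*Proof of Proposition 4.3.* We define a random test that every fixed map is likely to fail. All of the following choices are independent.

- For $1\le j\le k$, let $W_j$ be the random comb of the $j$th system, and let $z_j$ be a copy of its vector $z^0$. Put $z_0=e_0$.
- Let $x_1,\dots,x_N$ list $e_0,\dots,e_n$ together with $M^2$ copies of every $z^l$ of every system. Then $N+k\le M^3/2$.
- Let $\alpha_1,\dots,\alpha_N$ be uniform on $\{1/M,2/M,\dots,1\}$.

Set
$$y=M^{-3}\sum_{a=1}^N\alpha_ax_a,\qquad F=\bigcup_{j=0}^k\big(8^{j+1}Dz_j+W_1+\dots+W_k\big).$$
Call the outcome *valid* if all $z_j$ and $x_a$ have norm in $[\frac12,2]$. By (S1) this has probability at least $1-1/M$.

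For a valid outcome $(y,F)$ is a test, and $y,8Dz_0,8^2Dz_1,\ldots$ is lacunary. Apply Lemma 2.1, attaching the sets $\{0\}$ to $y$ and the combs to the other terms of this sequence. We take $\delta_0=1$, $\delta_j=1/(4H_j)$ and $r_j=(n+2)A^5/\Lambda_j\le(n+2)/(AH_{j-1})$. It follows that $\{y\}\cup F$ is $(s,O_s(1))$-homogeneous.

Fix a linear map $T:Y\to\ell_2^k$. We claim that
$$\Pr\Big[|Tx|>|Ty|/\sqrt k\ \text{ for all }x\in F\Big]\le(k+17)/M.\tag{9}$$
Given (9), $T$ passes the test conditioned on validity with probability less than $P$. There are finitely many valid tests, so Lemma 2.2 and averaging prove the proposition.

Let $\sigma\ge0$ be the least number such that $|Te_a|\le\sigma$ for all $a$ and $\Pr[|Tz^l|>\sigma]\le1/M$ for all $z^l$ of all systems. If $\sigma=0$, then $T$ annihilates $8De_0\in F$, and (9) holds. Otherwise rescale $T$ so that $\sigma=M^7$.

*The near point has a large image.* By minimality, either $|Te_a|=\sigma$ for some $a$, or $\Pr[|Tz^l|\ge\sigma]>1/M$ for some $z^l$. So, except with probability $e^{-M}$, some $x_a$ has $|Tx_a|\ge\sigma$. Conditioned on everything but $\alpha_a$, the $M$ possible values of $Ty$ are then $M^3$-separated. Hence
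$$\Pr[|Ty|<M^3/2]\le2/M.\tag{10}$$

*Some far point has a small image.* We expose the combs in the order $j=k,k-1,\dots,1$. When step $j$ begins we have found $u_{j+1},\dots,u_k$, and we put
$$Q_j=I+A^2\sum_{i>j}u_i\otimes u_i .$$
If $\Pr_{z_j}[|Q_j^{-1/2}Tz_j|>1]\le15/M$, we stop at $j$. Otherwise Lemma 4.5, applied to $W_j$ with $S=Q_j^{-1/2}$, provides $u_j$. The probability that one of these applications fails is at most $k/M$.

If all $k$ vectors are found, we stop at $j=0$. In that case $\det Q_{j-1}=(1+A^2)\det Q_j$ at every step, so $\det Q_0\ge A^{2k}$. All eigenvalues of $Q_0$ are at most $1+kA^2M^{16}\le A^2M^{17}$. So the least one is at least $A^2M^{-17(k-1)}\ge\sigma^2$, and therefore $|Q_0^{-1/2}Tz_0|\le1$.

The stopping index $j$ and the matrix $Q_j$ depend only on the combs. Thus, with probability at least $1-(k+15)/M$, we stop at some $j$ with $|Q_j^{-1/2}Tz_j|\le1$. Put $v=Q_j^{-1}Tz_j$. Then $|v|^2+A^2\sum_{i>j}\langle u_i,v\rangle^2\le1$, so
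$$Tz_j=v+\sum_{i>j}a_iu_i,\qquad|v|\le1,\quad|a_i|=A^2|\langle u_i,v\rangle|\le A.$$
Since $8^{j+1}D\le M$, for each $i>j$ there is a $w_i\in W_i$ with $|Tw_i+8^{j+1}Da_iu_i|\le2$. Every comb contains $0$, so $x=8^{j+1}Dz_j+\sum_{i>j}w_i$ belongs to $F$. It satisfies
$$|Tx|\le M+2k\le M^3/(2\sqrt k).$$
Together with (10), this proves (9). $\square$

It remains to construct systems.

**Lemma 4.6.** *Let $\Lambda\ge1$. In parts 2 and 3 let $1\le p<2$ and $m=2^J$, and let $C_p$ be a large constant.*

1. *If $s=2$ and $Y$ does not have type 2, then $Y$ has a $(\Lambda,H)$-system for some $H$.*
2. *If $s=p$, $J\ge C_pM\Lambda^p$ and $Y$ contains $m$ vectors satisfying (3), then $Y$ has a $(\Lambda,m)$-system.*
3. *If $s>p$, $L>J$ and $m^{1/p-1/s}\ge M^{C_p}\Lambda$, then $\ell_p^m$ has a $(\Lambda,m^{1/p})$-system.*

*Proof.* 1. For every $\delta>0$ there are unit vectors $y_i$ and numbers $a_i>0$ with $\mathbb E\|\sum\varepsilon_ia_iy_i\|=1$ and $\sum a_i^2\le\delta$. Use the single vector $\xi^0=(\varepsilon_ia_i)$, and let $\pi_i$ be proportional to $a_i^2$. By the Efron–Stein inequality the variance of $\|z^0\|$ is at most $\delta$, which gives (S1) for small $\delta$. The first hypothesis of (S3) implies $\sum a_i^2t_i^2\ge1/M$. So $\sum\pi_it_i^2\ge1/(M\delta)\ge\Lambda^2$ for small $\delta$. Finally take $H\ge\max\{\Lambda,\max_i1/a_i\}$.

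In the other two parts $\pi$ is uniform. Let $\zeta_r\in\mathbb R^m$ have a uniformly random support of size $r$, with entries $\pm r^{-1/p}$ of independent signs. Conditions (S1) and (S2) will be immediate.

2. Use the single vector $\xi^0=\zeta_{2^l}$, with $l$ uniform in $\{1,\dots,J\}$. Since $p<2$,
$$\mathbb E\min\Big\{1,\sum_i(\xi_i^0t_i)^2\Big\}\le\frac1{Jm}\sum_i\sum_{l\in\mathbb Z}2^l\min\{1,2^{-2l/p}t_i^2\}\le\frac{C_p}J\sum_i\pi_it_i^p .$$
This gives (S3).

3. Use the standard basis and $\xi^l=\zeta_{m/2^l}$ for $0\le l\le J$. Let $t$ satisfy the hypotheses of (S3), with $t_1\ge t_2\ge\cdots$. The support of $\xi^l$ meets $\{1,\dots,2^l\}$ with probability at least $1-1/e>\frac12$. So $t_{2^l}\le M^8(m/2^l)^{1/p}$, and hence $t_i\le M^8(2m/i)^{1/p}$ for all $i$. Writing $t_1=\gamma m^{1/p}$, we obtain
$$\frac1M\le m^{-2/p}\sum_it_i^2\le\int_0^\infty\min\{\gamma^2,M^{16}(2/x)^{2/p}\}\,dx=O_p(M^{8p}\gamma^{2-p}).$$
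Thus $\gamma\ge M^{-C_p}$, and $\sum\pi_it_i^s\ge\gamma^sm^{s/p-1}\ge\Lambda^s$. $\square$

*Proof of Theorem 4.1.* It suffices to treat $k=\lfloor(1-\varepsilon)\kappa(d)\rfloor$ and $D=2^{\kappa(d)}$. We take $\Lambda_j=A^6H_{j-1}$ and build the $j$th system on the first $2^{J_j}$ coordinates. By Proposition 4.3, we only need to check that $2^{J_k}\le d$.

Let $s>p$, and take $L=\lfloor\log d\rfloor+1$. Then $\log M=O(\log\log d)$. By part 3 of Lemma 4.6 we may take $J_0=0$ and
$$J_j=\Big\lceil\frac s{s-p}J_{j-1}+Ck\log M\Big\rceil,$$
with $C=C(s,p)$. Hence $J_k=O\big((\tfrac s{s-p})^kk\log M\big)\le(\log d)^{1-\varepsilon+o(1)}$.

Let $s=p$, and take $L=1$. By part 2 we may take $H_j=2^{J_j}$ with $J_j\le GH_{j-1}^2$, where $3\le G\le 2^{O(\kappa(d)^2)}$. The numbers $x_j=(GH_j)^3$ satisfy $x_j\le2^{x_{j-1}}$. So $\log^*H_k\le k+\log^*(G^3)$, which is less than $\log^*d$ for large $d$. $\square$

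## 5 The case of general Banach spaces

**Theorem 5.1.** *For a Banach space $Y$ and $s>0$ the following are equivalent.*

1. *There are $k$, $D$ and $P>0$ such that every finite $(s,K_s)$-homogeneous subset of $Y$ has a $(k,D,P)$-embedding.*
2. *$Y$ is isomorphic to a Hilbert space or to a subspace of $L_p$ for some $p\in(s,2)$.*
3. *There are an integer $k$ and a single random linear map $T:Y\to\ell_1^k$ with the following property. For all $K\ge1$ and $P<1$ there is a $D$ such that $T$ is a $(k,D,P)$-embedding for every finite $(s,K)$-homogeneous subset of $Y$.*

Section 4 will supply information about the type of $Y$. The next lemma converts it into an embedding. Its proof is a change of density in the manner of Nikishin [14] and Maurey [12].

**Lemma 5.2.** *Suppose that $Y$ satisfies condition 1 and has type $p\in[1,2]$. Then $Y$ embeds isomorphically into $L_r$ for every $0<r<p$. If $p=2$ then $Y$ is isomorphic to a Hilbert space.*

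*Proof.* Let $0<r<p$, or $r=p=2$. We first embed each finite-dimensional subspace $E\ne0$ of $Y$ into $L_r$, with constants independent of $E$.

Take a dense sequence of pairs $(y,x)\in E^2$ with $\|y\|\le1$ and $\|x\|>D$. Apply Lemma 2.2 to the first $N$ tests $(y,\{x\})$. Restrict the resulting random map to $E$ and normalize it to have operator norm 1. (The zero map passes no test, and may be replaced by any map of norm 1.) Let $T$ be a subsequential limit in law as $N\to\infty$. The condition $\sqrt k|Tx|\ge|Ty|$ is closed in $(T,x,y)$. So for all $b>0$,
$$\Pr\big[bD\sqrt k\,|Tx|\ge|Ty|\big]\ge P\qquad(x,y\in E,\ \|x\|=1,\ \|y\|\le b).\tag{11}$$

Let $r'=\min\{r,1\}$ and $\delta=2^{-1/r'}$, and let $y_1,\dots,y_m$ be a $\delta$-net in the unit sphere of $E$. For probability vectors $\nu$ define
$$\Phi(\nu)=\mathbb E\ln\sum_i\nu_i|Ty_i|^r\in[-\infty,0].$$
This function is upper semicontinuous by Fatou's lemma. It is finite at the uniform vector, because $\max_i|Ty_i|\ge\frac12$. Let $\nu$ be a maximizer and put $\sigma=(\sum_i\nu_i|Ty_i|^r)^{1/r}$, which is almost surely positive. Moving $\nu$ toward the $i$th vertex gives
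$$\mathbb E\,t^{-1}\ln\big(1-t+t|Ty_i|^r/\sigma^r\big)\le0\qquad(0<t\le\tfrac12).$$
The integrand is at least $-2$. Letting $t\to0$, Fatou's lemma yields $\mathbb E|Ty_i|^r/\sigma^r\le1$.

Define $U:E\to L_r(\ell_2^k)$ by $Ux=Tx/\sigma$. It is bounded, since the net spans $E$. By the net property $\|U\|^{r'}\le1+\frac12\|U\|^{r'}$, so $\|U\|\le1/\delta$.

For a lower bound let $y=\sum_i\nu_i^{1/r}\theta_iy_i$, where the $\theta_i$ are standard $r$-stable and independent of each other and of $T$. For $u>0$,
$$\Pr\Big[\sum_i|\nu_i^{1/r}\theta_i|^p>u^p\Big]\le\sum_i\mathbb E\min\{1,|\nu_i^{1/r}\theta_i/u|^p\}=O_{p,r}(u^{-r}).$$
Conditioning on the $|\theta_i|$ and using type $p$, we find $b$, independent of $E$, with $\Pr[\|y\|>b]\le P/4$.

Given $T$, some coordinate $f$ of $T$ satisfies $\sum_i\nu_i|f(y_i)|^r\ge\sigma^r/k$, because $r\le2$. So $f(y)$ is $r$-stable with scale at least $\sigma k^{-1/r}$. Hence $\Pr[|Ty|<a\sigma]\le P/4$ for some $a=a(r,k,P)>0$. By (11), every unit vector $x\in E$ satisfies
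$$\Pr\Big[\frac{|Tx|}\sigma\ge\frac a{bD\sqrt k}\Big]\ge\frac P2 .$$
Thus $U$ is bounded below, uniformly in $E$. Gaussian variables embed $L_r(\ell_2^k)$ isometrically into $L_r$, so we obtain uniform embeddings $U_E:E\to L_r$.

Let $\varphi(y)$ be the limit of $\|U_Ey\|^r$ along an ultrafilter that refines the order filter on the finite-dimensional subspaces. Then $\varphi(y)$ is comparable to $\|y\|^r$. If $r=2$, it is a quadratic form, so $Y$ is isomorphic to a Hilbert space. If $r<2$, then $e^{-\varphi}$ is positive definite, and the functional in (2) embeds $Y$ into $L_t$ for every $t<r$. Since $r<p$ was arbitrary, the lemma follows. $\square$

*Proof of Theorem 5.1.* Clearly 3 implies 1.

Assume 2. By (2) there is a random functional satisfying (4) with an exponent greater than $s$. In the Hilbert case it is Gaussian, and every exponent is allowed. So the first case of Theorem 3.1 gives 3.

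Assume 1. We may suppose that $Y$ is infinite-dimensional.

If $s<1$, apply Lemma 5.2 with $p=1$ and $r\in(s,1)$.

If $1\le s<2$, then by part 2 of Lemma 4.6 and Proposition 4.3, with $L=1$, the space $Y$ cannot contain vectors satisfying (3) for every $m$. So it has type $p$ for some $p>s$, and we apply Lemma 5.2 with $r\in(s,p)$.

If $s\ge2$, then $(2,K_2)$-homogeneous sets are $(s,K_s)$-homogeneous, so condition 1 holds for $s=2$. By part 1 of Lemma 4.6 and Proposition 4.3, $Y$ has type 2. By Lemma 5.2 it is isomorphic to a Hilbert space. $\square$

**Remark 5.1.** The impossibility results use Definition 1.1 only with $c=1$. So they remain true if one only asks that an *exact* nearest neighbor in the image be an approximate nearest neighbor in $X$.
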